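\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}

\title{Stochastic versus Deterministic: The Entropy Cost of\\ Oblivious Sampling in Strongly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much randomness is needed to minimize $\psi=\frac1n\sum_{i=1}^n f_i+h$ faster than a full-gradient method, when the $f_i$ are sampled and $h$ is differentiated exactly. Every term is $L$-smooth, only $\psi$ is assumed $\lambda$-strongly convex, and the dimension is unrestricted. Sampling is oblivious: the index sequence may have any distribution, but it does not depend on the objective. Let $\kappa=L/\lambda$ and $T=\sqrt\kappa\ln(1/\varepsilon)$, and suppose that $\kappa$ and $T/\ln n$ exceed absolute constants. We prove that a method whose index sequence has entropy below $cT/\ln n$ needs $\Omega(nT/\ln n)$ component gradients, which is the cost of accelerated gradient descent up to the factor $\ln n$. A speedup by a fixed power of $n$ requires entropy $\Omega(T)$. These bounds hold even if gradients of $h$ are free, the $f_i$ are convex, and the variance at the minimizer is zero. Conversely, entropy $\widetilde O(T)$ suffices for the best known randomized complexity $\widetilde O(n+n^{3/4}\sqrt\kappa)$. For convex $f_i$ with zero variance at the minimizer, large $n$ and high accuracy, we also show that the entropy needed for a complexity independent of $n$ is governed, up to logarithmic factors, by the negative curvature of $h$, the term that is never sampled.
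\end{abstract}

\section{Introduction}

Many learning models lead to the problem
\begin{equation}\label{eq:opt}
\min_{x\in\R^d}\quad \psi(x):=F(x)+h(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which $F$ averages over a large data set and the gradient of $h$ is cheap. Mini-batch stochastic gradient descent (SGD) samples the first term and evaluates the second exactly:
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta\Big(\frac1B\sum_{j=1}^B\nabla f_{\xi_{k,j}}(x_k)+\nabla h(x_k)\Big).
\end{equation}

Li, Xu, and Xing \cite{LXX} asked how the two kinds of gradient computation in \eqref{eq:sgd} affect convergence. They assume that every term is smooth and that $\psi$ is strongly convex. In particular, $h$ may be nonconvex, as is the case for many smooth penalties. Write $L$ for a common smoothness constant, $\lambda$ for the convexity parameter, and $\kappa=L/\lambda$. If the sampled gradients have no variance at the minimizer, their theorem gives relative accuracy $\varepsilon$ after $O(\kappa^3\ln(1/\varepsilon))$ component gradients, however large $n$ is. Accelerated gradient descent uses about $nT$ component gradients, where throughout the paper
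\begin{equation}\label{eq:T}
T:=\sqrt\kappa\,\ln(1/\varepsilon).
\end{equation}

The first method draws fresh indices at every step, and the second draws none. Between them lie reused batches, randomly shifted cycles, and index sequences expanded from a short seed. This leads to the following question:

\medskip
\noindent\textit{How much randomness must the sampling contain before a stochastic method for \eqref{eq:opt} can outperform a deterministic one, and which of the two terms determines that amount?}
\medskip

An answer locates the boundary between stochastic and deterministic methods. It also tells us whether fresh sampling is a real requirement or only a convenience of the usual proofs. Two lines of earlier work bear on it.

The first line studies the two extremes. For convex components, Woodworth and Srebro \cite{WS} proved that, up to logarithmic factors, deterministic methods need order $n\sqrt\kappa$ queries and randomized methods order $n+\sqrt{n\kappa}$. When only the sum is convex, the best known randomized complexity is $\widetilde O(n+n^{3/4}\sqrt\kappa)$ \cite{SS,AZ}. Related lower bounds appear in \cite{LZ,ZG,HXZ}. These results treat randomness as either absent or unlimited.

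The second line weakens the sampling. SGD has been analyzed under Markovian sampling \cite{Even}, general orderings and quasi-Monte Carlo selection \cite{LMD}, and long-range dependent noise \cite{CYOB}. Jin, Karmarkar, Sidford, and Wang \cite{JKSW} reuse the same samples in all outer iterations of a variance-reduced method, with subproblem accuracies that depend on the dimension. On the negative side, estimating a mean from few samples requires logarithmically many random bits \cite{CEG}, and Schwartzman \cite{Sch} bounds the randomness that perturbed gradient descent needs in order to escape local minima. We know of no earlier lower bound on randomness for a smooth strongly convex finite sum that grows polynomially with the condition number.

We measure randomness by the Shannon entropy $\HH$ of the sequence of sampled indices. We assume that this sequence is \emph{oblivious}, that is, drawn without looking at the objective. This covers \eqref{eq:sgd} with any fixed sampling probabilities, the standard variance-reduced methods, reshuffling, and pseudorandom sampling. Query points are arbitrary and may use additional randomness at no charge. Under the assumptions of \cite{LXX}, and in unrestricted dimension, we prove the following.

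\begin{itemize}
\item \emph{Low entropy gives almost no speedup.} Let $n\ge16$, $\kappa\ge10^5$, $\varepsilon\le1/4$, and $T\ge500\ln n$. Every oblivious method that reaches accuracy $\varepsilon$ with $Q$ component gradients satisfies
\[
\HH\ \ge\ \frac{T}{2000\ln n}\,\ln\frac{nT}{5500\,Q\ln n}.
\]
So a speedup by more than a constant multiple of $\ln n$ needs entropy $\Omega(T/\ln n)$, and a speedup by a fixed power of $n$ needs $\Omega(T)$. Gradients of $h$ are not counted (Theorem~\ref{thm:main} and Corollary~\ref{cor:entropy}).

\item \emph{This threshold is sharp up to logarithmic factors.} An oblivious method with entropy $\widetilde O(\sqrt\kappa)$ uses $\widetilde O(n+n^{3/4}\sqrt\kappa)$ component gradients (Theorem~\ref{thm:upper}).

\item \emph{The exact term sets the price.} Suppose that the $f_i$ are convex with zero variance at the minimizer, and that the curvature of $h$ is at least $-\nu$, where $10^5\lambda\le\nu\le L$. Let $n$ and $1/\varepsilon$ exceed suitable powers of $\kappa$. The entropy needed for a complexity $\mathrm{poly}(\kappa)\ln(1/\varepsilon)$ is then $\sqrt{\nu/\lambda}\,\ln(1/\varepsilon)\ln n$, up to a factor $O(\ln\kappa)$ (Corollary~\ref{cor:asym}).
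\end{itemize}

The lower bound is the main contribution. Its hard instances have a nonconvex $h$ and a very large dimension. It does not cover every method that chooses its indices from the observed gradients.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:roles} gives the upper bounds and compares the roles of the two terms, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $[n]=\{1,\dots,n\}$, and $y_+$ for the coordinatewise positive part. The orthogonal projection onto a subspace $W$ is $P_W$. The minimizer of $\psi$ is $x^*$. The symbol $\widetilde O$ hides logarithms of $n$, $\kappa$, and $1/\varepsilon$, but never of $d$.

\subsection{Smoothness and Convexity}

A function $\varphi$ is $L$-smooth if $\nabla\varphi$ is $L$-Lipschitz. It is $\lambda$-strongly convex if $\varphi-\frac\lambda2\|\cdot\|^2$ is convex, and $\nu$-weakly convex if $\varphi+\frac\nu2\|\cdot\|^2$ is convex. A finite function is $L$-smooth exactly when both $\varphi$ and $-\varphi$ are $L$-weakly convex. If $\nabla\varphi$ is locally Lipschitz, these properties can be checked on the Hessian, which exists almost everywhere.

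For $r>0$ and a vector $y$, define the smoothed maximum
\begin{equation}\label{eq:N}
N_r(y):=\max\Big\{\langle\pi,y\rangle-\frac r2\|\pi\|^2:\ \pi\ge0,\ \sum_u\pi_u\le1\Big\}.
\end{equation}
It is nonnegative, convex, and $(1/r)$-smooth, with $N_r(0)=0$ and $\nabla N_r(0)=0$. Call $y$ \emph{saturated} if $\sum_u(y_u)_+>r$. The optimality conditions of \eqref{eq:N} give two facts.
\begin{itemize}
\item[(N1)] If $y$ is not saturated, the maximizer is $y_+/r$ and $N_r(y)=\|y_+\|^2/(2r)$. This is also the maximum over all $\pi\ge0$.
\item[(N2)] If $y$ is saturated, the maximizer is $\pi_u=(y_u-\vartheta)_+/r$. Here $\vartheta>0$ is determined by $\sum_u\pi_u=1$ and depends continuously on $y$.
\end{itemize}

\subsection{Problem Classes and Algorithms}

Following \cite{LXX}, we call $F$ the SG-term and $h$ the DG-term.

\medskip
\noindent\textbf{Assumption.} The functions $f_1,\dots,f_n$ and $h$ are $L$-smooth, and $\psi$ is $\lambda$-strongly convex.
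\medskip

Let $\mathcal P(L,\lambda)$ be the class of such instances. For $\lambda\le\nu\le L$, let $\mathcal P_0(L,\nu,\lambda)$ be the subclass in which every $f_i$ is convex, $h$ is $\nu$-weakly convex, and $\nabla f_i(x^*)=\nabla F(x^*)$ for all $i$. The last condition says that the variance at the minimizer is zero.

\begin{definition}
A \emph{$(Q,Q_h)$-algorithm} is a measurable randomized procedure that makes $Q$ queries to components and at most $Q_h$ queries to $h$, in any order, and then outputs a point $\hat x$. Each query returns a value and a gradient at an adaptively chosen point. The indices of the queried components form the sequence $\xi\in[n]^Q$. The algorithm is \emph{$\varepsilon$-accurate} on a class if
\[
\PP\big(\|\hat x-x^*\|\le\varepsilon\|x^*\|\big)\ge\tfrac23
\]
on every instance of the class. It is \emph{oblivious} if $\xi$ depends only on its internal randomness. In that case its \emph{sampling entropy} is $\HH:=-\sum_s\PP(\xi=s)\ln\PP(\xi=s)$.
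\end{definition}

Thus the origin serves as the initial point. If $\xi$ is generated from $r$ random bits, then $\HH\le r\ln2$. Lower bounds on $\HH$ are therefore lower bounds on the seed length.

\section{Lower Bound Analysis}\label{sec:lower}

Our main theorem says that any sufficiently small family of index sequences can be defeated all at once. It does not require obliviousness.

\begin{theorem}\label{thm:main}
Let $n\ge16$, $\kappa=L/\lambda\ge10^5$, and $0<\varepsilon\le1/4$. Let $Q,D\ge1$ and $Q_h\ge0$ be integers such that
\begin{equation}\label{eq:Dcond}
D\ln n\le\frac T{500},\qquad\text{or}\qquad D\le Q\ \text{ and }\ D\ln\frac{\ee Q}D\le\frac T{500}.
\end{equation}
There is $d_0=d_0(n,\kappa,\varepsilon,Q,Q_h)$ such that the following holds for all $d\ge d_0$. For every family $\mathcal S\subseteq[n]^Q$ with
\begin{equation}\label{eq:Scond}
|\mathcal S|<\Big(\frac{nD}{2\ee Q}\Big)^D
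\end{equation}
and every $(Q,Q_h)$-algorithm on $\R^d$, some instance in $\mathcal P_0(L,L,\lambda)$ satisfies
\[
\PP\big(\xi\in\mathcal S\ \text{ and }\ \|\hat x-x^*\|\le\varepsilon\|x^*\|\big)\le\tfrac1{10}.
\]
\end{theorem}

The idea is as follows. The minimizer lies along a chain of directions $v_0,v_1,\dots$. The DG-term reveals $v_k$ only together with an unwanted vector, which we call a \emph{tag}, and the size of the tag doubles at each level. The SG-term penalizes tags, and this makes the sum strongly convex. A single component, however, can only move a tag along one edge of a tree, and a tag can be removed only at a leaf. We build the tree so that no sequence in $\mathcal S$ reaches a leaf. The algorithm can then only spread its tags over the nodes it has reached, which does not offset the doubling.

Chains of directions \cite{Nes}, smoothing of hard instances by infimal convolution \cite{GN}, and random embeddings of locally flat functions \cite{WS,CDHS} are established tools. The new parts are the tree and the DG-term that amplifies tags while remaining convex along the chain.

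By scaling we take $\lambda=1/2$ and $L=\kappa/2$. Set
\[
m:=\frac{\sqrt\kappa}{80}>3.9,\qquad q:=1-\frac1m,\qquad K:=32m^2,\qquad M:=96K,
\]
\[
J:=\Big\lfloor\frac m2\ln\frac1{2\varepsilon}\Big\rfloor,\qquad \bar J:=J+\lceil m\rceil .
\]
The number inside the floor exceeds $1$, so $J\ge\frac m4\ln\frac1{2\varepsilon}\ge T/640$. Since also $q\ge\ee^{-2/m}$, we have
\begin{equation}\label{eq:params}
4^J\ge\ee^{T/500},\qquad q^J\ge2\varepsilon,\qquad M+1\le L.
\end{equation}

\subsection{The Tree and the Reachable Subspaces}

Nodes are words over the alphabet $[n]$, and the root is the empty word $\emptyset$. The word $ui$ is a child of $u$, and the edge between them has label $i$. Words of length $D$ are leaves. Subsequences need not be contiguous.

\begin{lemma}\label{lem:tree}
Under \eqref{eq:Scond}, there is a tree $\mathcal U$ of words of length at most $D$ such that
\begin{itemize}
\item[(a)] every node of length less than $D$ has at least $n/4$ children;
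\item[(b)] no node has two equal consecutive letters;
\item[(c)] no leaf is a subsequence of a member of $\mathcal S$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t_u(s)$ be the least $t$ for which $u$ is a subsequence of $(s_1,\dots,s_t)$, and $\infty$ if there is none. Put $b=Q/D$ and
\[
w(u):=\sum_{s\in\mathcal S}\exp(-t_u(s)/b).
\]
For fixed $s$ and $u$, the finite values among $t_{u1}(s),\dots,t_{un}(s)$ are distinct integers larger than $t_u(s)$. Hence
\[
\sum_{i=1}^n w(ui)\le w(u)\sum_{j\ge1}\ee^{-j/b}\le b\,w(u).
\]
So at least $n/2$ letters $i$ satisfy $w(ui)\le(2b/n)w(u)$. Starting from the root, use these letters, except the last letter of $u$, to form the children of $u$. This gives (a) and (b). A leaf $u$ satisfies
\[
w(u)\le|\mathcal S|\,(2b/n)^D<\ee^{-D}=\ee^{-Q/b},
\]
so $t_u(s)\le Q$ is impossible for $s\in\mathcal S$. This gives (c).
\end{proof}

For an index sequence $s$, let $U(s)\subseteq\mathcal U$ be the set of nodes that are subsequences of $s$. If $s\in\mathcal S$, then $U(s)$ contains no leaf. Hence $|U(s)|\le n^D$, and also $|U(s)|\le\sum_{j<D}\binom Qj\le(\ee Q/D)^D$ when $D\le Q$. By \eqref{eq:Dcond} and \eqref{eq:params},
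\begin{equation}\label{eq:Usize}
|U(s)|\le4^J\qquad(s\in\mathcal S).
\end{equation}

We work in a space $\R^{\bar d}$ with an orthonormal basis consisting of vectors $v_k$ and $e_{k,u}$, for $0\le k\le\bar J$ and $u\in\mathcal U$. For a point $x$, write
\[
a_k=\langle v_k,x\rangle,\qquad z_{k,u}=\langle e_{k,u},x\rangle,\qquad z_k=(z_{k,u})_{u\in\mathcal U},\qquad y_k=2^kz_k,
\]
and let $z$ collect all the tags $z_k$. For $U\subseteq\mathcal U$ containing the root, define
\[
p_{k,u}:=v_k+2^ke_{k,u},\qquad W_U:=\operatorname{span}\{p_{k,u}:0\le k\le\bar J,\ u\in U\}.
\]
Then $\langle p_{k,u},x\rangle=a_k+y_{k,u}$, and every $x\in W_U$ satisfies
\begin{equation}\label{eq:conserve}
y_{k,u}=0\quad(u\notin U),\qquad \sum_{u\in U}y_{k,u}=4^ka_k .
\end{equation}
The minimizer will be a multiple of $\bar x:=\sum_{k=0}^{\bar J}q^kv_k$.

\begin{lemma}\label{lem:far}
If $|U|\le4^J$, then $\dist(\bar x,W_U)\ge1.3\,\varepsilon\|\bar x\|$.
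\end{lemma}

\begin{proof}
For $J\le k\le\bar J$, the vectors $v_k-2^{-k}\sum_{u\in U}e_{k,u}$ are orthogonal to $W_U$ and to each other, and their squared norms are at most $2$. Using $\|\bar x\|^2\le1/(1-q^2)$ and \eqref{eq:params},
\[
\dist(\bar x,W_U)^2\ge\frac12\sum_{k=J}^{\bar J}q^{2k}\ge\frac{q^{2J}(1-\ee^{-2})}{2(1-q^2)}\ge1.7\,\varepsilon^2\|\bar x\|^2.\qedhere
\]
\end{proof}

\subsection{The DG-term}

Set $\rho_k:=q^k/(2m)$ and $\omega:=\rho_{\bar J}/2$. Let $N^k$ denote the function \eqref{eq:N} on $\R^{\mathcal U}$ with $r=4^k\rho_k$. Define
\begin{align*}
\ell_{\rm in}(x)&:=\max\big\{4\rho_0-2(a_0+y_{0,\emptyset}),\ -a_0-N^0(y_0)\big\},\\
\ell_k(x)&:=a_k-a_{k+1}-2\rho_k+3N^k(y_k)-N^k(2y_k+y_{k+1}),\qquad 0\le k<\bar J,\\
\mathcal X&:=\{x:\ \langle p_{k,u},x\rangle\ge-\omega\ \text{ for all $k$ and all $u\in\mathcal U$}\}.
\end{align*}
With $G:=\sum_{k=0}^{\bar J}q^k\le m$, let
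\begin{equation}\label{eq:g}
g(x):=G\,\ell_{\rm in}(x)+\sum_{k=0}^{\bar J-1}mq^k\,(\ell_k(x))_+\quad\text{for }x\in\mathcal X,
\end{equation}
and $g=+\infty$ outside $\mathcal X$. When $z=0$, the function $g$ is an ordinary convex chain.

\begin{lemma}\label{lem:g}
\begin{itemize}
\item[(a)] The function $g+\frac K2\|z\|^2$ is closed and convex, and $-\bar x$ is one of its subgradients at $\bar x$.
\item[(b)] For every $U$ containing the root, each point of $W_U\cap\mathcal X$ has a neighborhood in $\R^{\bar d}$ on which $g=g\circ P_{W_U}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $2y_k+y_{k+1}=2^{k+1}(z_k+z_{k+1})$, and $N^k$ is $(4^k\rho_k)^{-1}$-smooth. So $\ell_k+\frac2{\rho_k}\|z_k+z_{k+1}\|^2$ is convex. It follows that
\[
(\ell_k)_++\frac4{\rho_k}\big(\|z_k\|^2+\|z_{k+1}\|^2\big)
\]
is a maximum of two convex functions. Likewise $\ell_{\rm in}+\frac1{2\rho_0}\|z_0\|^2$ is convex. Now $4mq^k/\rho_k=8m^2$ and $G/(2\rho_0)\le m^2$, and each $z_k$ occurs in at most two terms of \eqref{eq:g}. Hence $g+16m^2\|z\|^2$ is convex. It is closed because $\mathcal X$ is closed.

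At $\bar x\in\mathcal X$ we have $z=0$, $\ell_k=0$, and $\nabla\ell_k=v_k-v_{k+1}$. Since $4\rho_0<1=a_0$, we also have $\nabla\ell_{\rm in}=-v_0$. The numbers $\mu_k:=\sum_{j=k+1}^{\bar J}q^j$ lie in $[0,mq^k]$. Therefore
\[
-Gv_0+\sum_{k=0}^{\bar J-1}\mu_k(v_k-v_{k+1})=-\bar x
\]
is a subgradient.

(b) Fix $x\in W_U\cap\mathcal X$. We show that near $x$ each ingredient of $g$ depends only on the linear forms $\langle p_{k,u},\cdot\rangle$ with $u\in U$.

\emph{The constraints.} Summing the constraints of level $k$ over $u\in U$ and using \eqref{eq:conserve} gives $(|U|+4^k)a_k\ge-\omega|U|$. Thus
\begin{equation}\label{eq:apos}
a_k>-\omega .
\end{equation}
For $u\notin U$ we have $\langle p_{k,u},x\rangle=a_k$, so these constraints are inactive near $x$.

\emph{The terms $(\ell_k)_+$.} Abbreviate $a=a_k$, $a'=a_{k+1}$, $y=y_k$, $y'=y_{k+1}$, $\rho=\rho_k$, $r=4^k\rho$, and $N=N^k$. By \eqref{eq:apos} and the constraints of level $k+1$, every $\pi$ feasible in \eqref{eq:N} satisfies
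\begin{equation}\label{eq:piy}
\langle\pi,y'\rangle\ge-(a'+\omega).
\end{equation}

Suppose first that $y$ is not saturated. Then $a\le\rho$ by \eqref{eq:conserve}. Testing with $\pi=y_+/r$ and using (N1) and \eqref{eq:piy}, we get
\[
N(2y+y')\ge\frac{3\|y_+\|^2}{2r}+\langle\pi,y'\rangle\ge3N(y)-a'-\omega .
\]
Hence $\ell_k(x)\le a-2\rho+\omega<0$.

Suppose next that $2y+y'$ is not saturated. Then $2a+4a'\le\rho$ by \eqref{eq:conserve}. Let $\pi$ be the maximizer for $N(y)$. By (N1), we may test $N(2y+y')$ with $\frac32\pi$. This gives
\[
N(2y+y')\ge3\langle\pi,y\rangle-\tfrac98r\|\pi\|^2+\tfrac32\langle\pi,y'\rangle\ge3N(y)-\tfrac32(a'+\omega).
\]
Hence, by \eqref{eq:apos},
\[
\ell_k(x)\le a+\tfrac12a'+\tfrac32\omega-2\rho\le\tfrac32(\omega-a'-\rho)<\tfrac32(2\omega-\rho)\le0 .
\]
In these two cases $(\ell_k)_+$ vanishes near $x$.

In the remaining case both vectors are saturated, and both vanish outside $U$. By (N2), at all points near $x$ both maximizers lie in the set $\Delta_U$ of probability vectors supported on $U$. At these points
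\begin{align*}
a+N(y)&=\max_{\pi\in\Delta_U}\Big\{\sum_{u\in U}\pi_u\langle p_{k,u},\cdot\rangle-\frac r2\|\pi\|^2\Big\},\\
2a+a'+N(2y+y')&=\max_{\pi\in\Delta_U}\Big\{\sum_{u\in U}\pi_u\langle2p_{k,u}+p_{k+1,u},\cdot\rangle-\frac r2\|\pi\|^2\Big\}.
\end{align*}
Three times the first line minus the second equals $\ell_k+2\rho$, which proves the claim for this term.

\emph{The term $\ell_{\rm in}$.} Its first entry is $4\rho_0-2\langle p_{0,\emptyset},\cdot\rangle$, and $\emptyset\in U$. If $y_0$ is saturated, the second entry is handled as above. Otherwise $a_0\le\rho_0$ and $y_{0,\emptyset}\le\rho_0$. The first entry then exceeds the second by at least $\rho_0$, so only the first matters near $x$.
\end{proof}

We now smooth $g$. Define
\[
\hat g(x):=\min_{x'}\big\{g(x')+K\|x-x'\|^2\big\},\qquad x^\circ:=\Big(1-\frac1{2K}\Big)\bar x .
\]
By Lemma~\ref{lem:g}(a), the objective is strongly convex in $x'$. Its minimizer is therefore unique and continuous in $x$.

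\begin{lemma}\label{lem:ghat}
\begin{itemize}
\item[(a)] The function $\hat g$ is $2K$-smooth, $\hat g+K\|z\|^2$ is convex, and $\nabla\hat g(x^\circ)=-\bar x$.
\item[(b)] For each $R>0$ there is $\eta_1>0$ such that, for every $U$ containing the root, $\hat g(x)=\hat g(P_{W_U}x)$ whenever $\|x\|\le R$ and $\dist(x,W_U)<\eta_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $x=(a,z)$ and $x'=(a',z')$. Then
\[
\hat g(x)+K\|z\|^2=\min_{x'}\Big\{g(x')+\frac K2\|z'\|^2+K\|a-a'\|^2+\frac K2\|2z-z'\|^2\Big\}.
\]
This is a partial minimum of a jointly convex function, so it is convex. The function $K\|x\|^2-\hat g(x)$ is a supremum of affine functions. Thus $\hat g$ and $-\hat g$ are both $2K$-weakly convex. Since $2K(\bar x-x^\circ)=\bar x$, Lemma~\ref{lem:g}(a) shows that the minimizer for $x=x^\circ$ is $\bar x$. So $\nabla\hat g(x^\circ)=2K(x^\circ-\bar x)=-\bar x$.

(b) Let $W=W_U$. By Lemma~\ref{lem:g}(b), we have $g=g\circ P_W$ on an open set $\Omega\supseteq W\cap\mathcal X$. Write $x=x_0+x_1$ with $x_0\in W$ and $x_1\perp W$. Let $w$ minimize $g+K\|x_0-\cdot\|^2$ over $W$. For $x'\in\Omega$,
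\[
g(x')+K\|x-x'\|^2=g(P_Wx')+K\|x_0-P_Wx'\|^2+K\|x_1-P_{W^\perp}x'\|^2 .
\]
If $w+x_1\in\Omega$, this point is a local minimizer, hence the global one, and the minimum value does not depend on $x_1$. The case $x_1=0$ shows that $w$ is continuous in $x_0$. For $\|x_0\|\le R$, the points $w$ therefore form a compact subset of $\Omega$. So $w+x_1\in\Omega$ for all sufficiently small $x_1$, uniformly in $x_0$. There are finitely many sets $U$.
\end{proof}

\subsection{The SG-term}

Define positive semidefinite matrices $C_1,\dots,C_n$ by
\[
\langle C_ix,x\rangle:=32K\sum_{k=0}^{\bar J}\Big(\sum_{u:\ ui\in\mathcal U}(z_{k,u}-z_{k,ui})^2+\sum_{u\text{ a leaf}}z_{k,u}^2\Big).
\]

\begin{lemma}\label{lem:C}
We have $\|C_i\|\le M$, $C_ix^\circ=0$, and $\frac1n\sum_i\langle C_ix,x\rangle\ge2K\|z\|^2$. If $s=(s_1,\dots,s_t)$ is a prefix of a member of $\mathcal S$, then $W_{U(s)}$ is invariant under $C_{s_t}$.
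\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tree}(b), edges with the same label are disjoint. So $\|C_i\|\le32K(2+1)=M$. The point $x^\circ$ has $z=0$, so $C_ix^\circ=0$. Next apply $(\alpha-\beta)^2\ge\alpha^2/2-\beta^2$ to each edge, with $\alpha$ at the parent, and average over $i$. Inside the parentheses, each $z_{k,u}^2$ receives a coefficient of at least $\frac18-\frac1n\ge\frac1{16}$. This proves the lower bound.

Let $i=s_t$, and consider an edge $(u,ui)$. If $ui\in U(s)$, then $u\in U(s)$. Conversely, if $u\in U(s)$, then $u$ is a subsequence of $(s_1,\dots,s_{t-1})$ because it does not end in $i$, and so $ui\in U(s)$. Hence $e_{k,u}-e_{k,ui}=2^{-k}(p_{k,u}-p_{k,ui})$ either lies in $W_{U(s)}$ or is orthogonal to it. For a leaf $u$, the vector $e_{k,u}$ is orthogonal to $W_{U(s)}$ by Lemma~\ref{lem:tree}(c). Invariance follows.
\end{proof}

Invariance would suffice for methods that stay in the span of the observed gradients. For general methods, we also need the components to be insensitive to small displacements from these subspaces. The next lemma provides this without losing convexity.

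\begin{lemma}\label{lem:body}
Let $\mathcal W$ be a finite family of subspaces of $\R^{\bar d}$, and let $\eta>0$. There are $\eta'>0$ and a closed, convex, symmetric set $\mathcal B$ in the ball of radius $\eta$ with the following properties for each $W\in\mathcal W$. The projection onto $\mathcal B$ maps $W$ into $W$, and
\[
\dist(y,\mathcal B)=\dist(P_Wy,\mathcal B)\qquad\text{whenever }\dist(y,W)<\eta'.
\]
\end{lemma}

\begin{proof}
Enlarge $\mathcal W$ so that it contains $\R^{\bar d}$ and is closed under intersection. For $V,W\in\mathcal W$, the map $P_V$ is a strict contraction on $W\cap(V\cap W)^\perp$. So there is $\beta\in(0,1/2)$ such that
\[
\|P_Vy\|^2\le(1-2\beta)\|y\|^2+2\beta\|P_{V\cap W}y\|^2\qquad(V,W\in\mathcal W,\ y\in W).
\]
Define
\[
\mathcal B:=\big\{y:\ \|P_Vy\|^2\le\eta^2(1-\beta^{1+\dim V})\ \text{ for all }V\in\mathcal W\big\}.
\]
Fix $W$, and let $\mathcal B_W\supseteq\mathcal B$ be the set defined by the constraints with $V\subseteq W$ only. If $y\in\mathcal B_W\cap W$ and $V\not\subseteq W$, then
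\[
\|P_Vy\|^2\le\eta^2\big(1-2\beta^{2+\dim(V\cap W)}\big)\le\eta^2\big(1-2\beta^{1+\dim V}\big).
\]
So the omitted constraints hold on $\mathcal B_W\cap W$ with uniform slack.

The set $\mathcal B_W$ is invariant under translations by $W^\perp$. The projection of any $y$ onto it is thus $y'+P_{W^\perp}y$, where $y'\in\mathcal B_W\cap W$ is the projection of $P_Wy$. If $\|P_{W^\perp}y\|$ is small enough, this point lies in $\mathcal B$. It is then the projection of $y$ onto $\mathcal B$, and both claims follow.
\end{proof}

Apply Lemma~\ref{lem:body} with $\eta=1/(8\sqrt M)$ to the family consisting of all $W_U$ and the line through $x^\circ$. Put
\[
\gamma_i(x):=\tfrac12\dist\big((MI-C_i)^{1/2}x,\ \mathcal B\big)^2 .
\]
The function $\frac12\dist(\cdot,\mathcal B)^2$ is convex and $1$-smooth, so almost everywhere
\begin{equation}\label{eq:gammaH}
0\preceq\nabla^2\gamma_i\preceq MI-C_i .
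\end{equation}
If $W_U$ is invariant under $C_i$, then $P_{W_U}$ commutes with $(MI-C_i)^{1/2}$. In that case
\begin{equation}\label{eq:gammaflat}
\gamma_i(x)=\gamma_i(P_{W_U}x)\qquad\text{whenever }\dist(x,W_U)<\eta'/\sqrt M .
\end{equation}
Finally, $(MI-C_i)^{1/2}x^\circ=\sqrt Mx^\circ$. The projection of this point onto $\mathcal B$ is a nonnegative multiple of $x^\circ$ of norm at most $\eta$. Since $\|x^\circ\|\ge1/2$, there is $\zeta\in[0,1/4]$, the same for all $i$, with
\begin{equation}\label{eq:gammagrad}
\nabla\gamma_i(x^\circ)=(M-\zeta)x^\circ .
\end{equation}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $O\in\R^{d\times\bar d}$ have orthonormal columns.

\emph{Step 1: a cutoff for distant queries.} Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $R_0=2\|x^\circ\|\ge1$, and for $0<\delta\le1$ let
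\[
\chi(x):=\chi_0\big(\delta\ln(\|x\|/R_0)\big),\qquad\chi(0):=1 .
\]
Then $\|\nabla\chi\|=O(\delta/\|x\|)$ and $\|\nabla^2\chi\|=O(\delta/\|x\|^2)$. Let $\varphi$ be $\hat g\circ O^\top$ or $\gamma_i\circ O^\top$. For $\|x\|\ge1$ we have $|\varphi(x)|\le C\|x\|^2$ and $\|\nabla\varphi(x)\|\le C\|x\|$, with $C$ independent of $d$ and $O$. By the product rule, we can fix $\delta$, independently of $d$ and $O$, so that almost everywhere
\begin{equation}\label{eq:cut}
\|\nabla^2(\chi\varphi)-\chi\nabla^2\varphi\|\le\tfrac18 .
\end{equation}
The cutoff vanishes for $\|x\|\ge R:=R_0\ee^{1/\delta}$.

\emph{Step 2: the instance.} Let $c:=\frac{2K}{2K-1}-\frac14-\zeta\in[\frac12,1]$, and define on $\R^d$
\begin{equation}\label{eq:inst}
f_i(x):=\frac{M+1/4}2\|x\|^2-\chi(x)\gamma_i(O^\top x),\qquad
h(x):=\frac c2\|x\|^2+\chi(x)\hat g(O^\top x).
\end{equation}
By \eqref{eq:gammaH}, \eqref{eq:cut}, and Lemma~\ref{lem:ghat}(a), every $f_i$ is convex, and all these functions are $(M+1)$-smooth. They are $L$-smooth by \eqref{eq:params}. Lemmas~\ref{lem:ghat}(a) and~\ref{lem:C}, together with \eqref{eq:gammaH}, give
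\[
\nabla^2\hat g-\frac1n\sum_i\nabla^2\gamma_i\ \succeq\ \nabla^2\hat g+\frac1n\sum_iC_i-MI\ \succeq\ -MI .
\]
Hence $\nabla^2\psi\succeq(M+\frac14+c-\chi M-\frac14)I\succeq\frac12I$.

Near $Ox^\circ$ we have $\chi=1$. By \eqref{eq:gammagrad} and Lemma~\ref{lem:ghat}(a),
\[
\nabla f_i(Ox^\circ)=\big(\tfrac14+\zeta\big)Ox^\circ=-\nabla h(Ox^\circ)\qquad\text{for all }i .
\]
So $x^*=Ox^\circ$, and the instance belongs to $\mathcal P_0(L,L,\lambda)$.

\emph{Step 3: an idealized run.} Draw $O$ uniformly at random and condition on the internal randomness of the algorithm. Let $W_t:=W_{U(\xi_1,\dots,\xi_t)}$, with $W_0=W_{\{\emptyset\}}$. These subspaces increase with $t$. In the \emph{idealized run}, the $t$-th component query is answered from \eqref{eq:inst} with $O$ replaced by $OP_{W_t}$. The same replacement is used for each query to $h$ made after exactly $t$ component queries.

Consider a query point or output $x$ of this run, chosen after $t$ component queries. For each fixed value of $(\xi_1,\dots,\xi_t)$, both $x$ and the event that this value occurs are determined by the restriction of $O$ to $W_t$. Given that restriction, $O$ maps $W_t^\perp$ uniformly at random into $(OW_t)^\perp$. If $\|x\|<R$, the conditional expectation of $\dist(O^\top x,W_t)^2$ is therefore at most $\bar dR^2/(d-\bar d)$.

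Let $\eta_0:=\min\{\eta_1,\ \eta'/\sqrt M,\ 0.3\,\varepsilon\|x^\circ\|\}$, which does not depend on $d$. Let $\mathcal G$ be the event that each such point satisfies $\|x\|\ge R$ or $\dist(O^\top x,W_t)<\eta_0$. By Markov's inequality and a union bound,
\[
\PP(\mathcal G^c)\le\frac{(Q+Q_h+1)\,\bar dR^2}{(d-\bar d)\,\eta_0^2}\le\frac1{10}
\]
for all large $d$. There are finitely many choices of $\mathcal S$ and $D$, so one threshold $d_0$ serves for all of them.

\emph{Step 4: the actual run.} Suppose that $\mathcal G$ occurs and that the index sequence of the actual run lies in $\mathcal S$. We claim that the two runs coincide, by induction over the queries. A query with $\|x\|\ge R$ has an answer that does not involve $O$. For any other query to $h$, the two answers agree by Lemma~\ref{lem:ghat}(b). For the $t$-th component query, we have $\dist(O^\top x,W_t)\le\dist(O^\top x,W_{t-1})<\eta_0$, so the answers agree by Lemma~\ref{lem:C} and \eqref{eq:gammaflat}. In both cases the two functions agree near $x$, so their gradients agree as well.

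If $\|\hat x\|\ge R$, then $\|\hat x-x^*\|\ge\|x^*\|$. Otherwise, \eqref{eq:Usize} and Lemma~\ref{lem:far} give
\[
\|\hat x-x^*\|\ge\|O^\top\hat x-x^\circ\|>\dist(x^\circ,W_Q)-\eta_0\ge\varepsilon\|x^*\| .
\]
The event in the theorem is thus contained in $\mathcal G^c$. Its probability, averaged over $O$, is at most $1/10$, so the same bound holds for some $O$.
\end{proof}

\subsection{The Trade-off between Entropy and Queries}

\begin{corollary}\label{cor:entropy}
Let $n\ge16$, $\kappa\ge10^5$, and $0<\varepsilon\le1/4$, and let $d$ be sufficiently large in terms of the other parameters. Suppose that an oblivious $(Q,Q_h)$-algorithm on $\R^d$ is $\varepsilon$-accurate on $\mathcal P_0(L,L,\lambda)$.
\begin{itemize}
\item[(a)] If $T\ge500\ln n$, then $\displaystyle\HH\ge\frac T{2000\ln n}\,\ln\frac{nT}{5500\,Q\ln n}$.
\item[(b)] If $Q\le BT$, where $B\ge10^5$ and $T\ge1000\ln B$, then $\displaystyle\HH\ge\frac T{4000\ln B}\,\ln\frac n{2B^2}$.
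\end{itemize}
\end{corollary}

\begin{proof}
Let $\mathcal S=\{s:\PP(\xi=s)\ge\ee^{-2\HH}\}$. Then $|\mathcal S|\le\ee^{2\HH}$, and $\PP(\xi\in\mathcal S)\ge1/2$ by Markov's inequality. On every instance, the event in Theorem~\ref{thm:main} has probability at least $\frac12-\frac13>\frac1{10}$. So \eqref{eq:Scond} must fail for each $D$ that satisfies \eqref{eq:Dcond}, which means
\[
2\HH\ge D\ln\frac{nD}{2\ee Q}.
\]
Both claims are trivial when their right-hand sides are negative. For (a), take $D=\lfloor T/(500\ln n)\rfloor\ge T/(1000\ln n)$. For (b), append fixed dummy queries so that $Q=\lfloor BT\rfloor$, and take $D=\lfloor T/(1000\ln B)\rfloor\ge T/(2000\ln B)$. Then $D\le Q$ and $\ee Q/D\le2000\,\ee B\ln B\le B^2$. So \eqref{eq:Dcond} holds, and (b) follows.
\end{proof}

In the setting of part (a), entropy $\HH\le T/(2000\ln n)$ forces $Q\ge nT/(15000\ln n)$. If instead $Q\le n^{1-\alpha}T$ for a fixed $\alpha>0$, then $\HH\ge\alpha T/4000$ for all large $n$. A polynomial speedup thus costs a constant amount of entropy for each iteration of accelerated gradient descent.

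Two extensions are immediate. First, replacing $(f_i,h)$ by $(f_i+h,0)$ gives the same bounds for plain strongly convex averages of $2L$-smooth, possibly nonconvex components. Second, Theorem~\ref{thm:main} applies to any method that selects its sequence adaptively from a fixed family $\mathcal S$. Then $\ln|\mathcal S|$ takes the place of $2\HH$.

\section{Different Roles of the Sampled and Exact Terms}\label{sec:roles}

We now show that these lower bounds are sharp up to logarithmic factors. The algorithms combine three known tools: pairwise independent sampling \cite{CG}, Nesterov's method \cite{Nes}, and an accelerated proximal outer loop in the manner of Catalyst \cite{LMH}. The query bound in part (a) below is known \cite{SS,AZ}. What we need from it is the accompanying entropy bound.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $\kappa\ge2$, and $0<\varepsilon\le1/2$. In every dimension, there are oblivious $\varepsilon$-accurate algorithms with the following bounds.
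\begin{itemize}
\item[(a)] On $\mathcal P(L,\lambda)$,
\[
Q=O\Big((n+n^{3/4}\sqrt\kappa)\ln\kappa\,\ln\frac\kappa\varepsilon\Big),\qquad
\HH=O\Big(\sqrt\kappa\,\ln\kappa\,\ln\frac\kappa\varepsilon\,\ln n\Big).
\]
\item[(b)] On $\mathcal P_0(L,\nu,\lambda)$, where $\lambda\le\nu\le L$,
\[
Q=O\Big(\kappa^{5/2}\ln\kappa\,\ln\frac\kappa\varepsilon\Big),\qquad
\HH=O\Big(\sqrt{\frac\nu\lambda}\,\ln\frac{\nu}{\lambda\varepsilon}\,\ln n\Big).
\]
\end{itemize}
\end{theorem}

We use a standard estimate for Nesterov's method with inexact gradients.

\begin{lemma}\label{lem:agd}
Let $\Phi$ be $\ell$-smooth and $\mu$-strongly convex with minimizer $x^\Phi$, and let $\tau=\sqrt{\mu/\ell}$. Consider the step
\[
y=\frac{x+\tau w}{1+\tau},\qquad x^+=y-\frac{\nabla\Phi(y)+\delta}\ell,\qquad
w^+=(1-\tau)w+\tau y-\frac\tau\mu\big(\nabla\Phi(y)+\delta\big).
\]
Let $V=\Phi(x)-\Phi(x^\Phi)+\frac\mu2\|w-x^\Phi\|^2$, and define $V^+$ in the same way. Then $x$ and $y$ lie within $\sqrt{2V/\mu}$ of $x^\Phi$, and
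\begin{equation}\label{eq:agd1}
\sqrt{V^+}\le(1-\tau/2)\sqrt V+\|\delta\|/\sqrt\ell .
\end{equation}
If $\delta$ has mean zero given $(x,w)$, then
\begin{equation}\label{eq:agd2}
\E V^+\le(1-\tau)\,\E V+\E\|\delta\|^2/\ell .
\end{equation}
\end{lemma}

\begin{proof}
The distance bounds follow from strong convexity, since $y$ lies between $x$ and $w$. Let $\delta=0$ and $\bar w=(1-\tau)w+\tau y$. Then $\tau(\bar w-x^\Phi)=\tau(y-x^\Phi)+(1-\tau)(y-x)$, and the descent inequality gives
\[
V^+\le\Phi(y)-\Phi(x^\Phi)+\frac\mu2\|\bar w-x^\Phi\|^2+\big\langle\nabla\Phi(y),\ \tau(x^\Phi-y)+(1-\tau)(x-y)\big\rangle .
\]
Strong convexity of $\Phi$ and convexity of $\|\cdot\|^2$ bound the right side by $(1-\tau)V$.

The function $\sqrt{\Phi-\Phi(x^\Phi)}$ is $\sqrt{\ell/2}$-Lipschitz. So an error $\delta$ changes the square root of each of the two parts of $V^+$ by at most $\|\delta\|/\sqrt{2\ell}$. This gives \eqref{eq:agd1}. A centered error increases the expectation of each part by at most $\E\|\delta\|^2/(2\ell)$, which gives \eqref{eq:agd2}.
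\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Batches.} Fix a prime $p\in[n,2n]$. For $B\le n$, draw $\alpha,\beta$ uniformly and independently modulo $p$, and let $j_t\in[p]$ be congruent to $\alpha t+\beta$ for $t=1,\dots,B$. These indices are uniform and pairwise independent. For vectors or functions $\varphi_1,\dots,\varphi_n$, set $\varphi_j=0$ for $j>n$, and define
\[
\mathcal A[\varphi_i]:=\frac p{nB}\sum_{t=1}^B\varphi_{j_t}.
\]
The weights are nonnegative and sum to at most $2$. For fixed vectors, $\mathcal A[\varphi_i]$ is an unbiased estimate of their average, with variance at most $\frac2B\max_i\|\varphi_i\|^2$. If $B>n$, let $\mathcal A$ be the exact average. Each batch has entropy at most $2\ln(2n)$, however often it is used. Indices above $n$ are replaced by dummy queries.

\emph{Outer loop.} For $\theta\ge\lambda$, let $u(y)$ minimize $\Phi_y:=\psi+\frac\theta2\|\cdot-y\|^2$. The Moreau envelope $y\mapsto\min\Phi_y$ is $\theta$-smooth and $(\lambda/2)$-strongly convex. Its minimizer is $x^*$ and its gradient is $\theta(y-u(y))$. Both $\|u(y)-y\|$ and $\|u(y)-x^*\|$ are at most $\|y-x^*\|$.

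Put $\tau=\sqrt{\lambda/(2\theta)}$. Suppose that for each $y$ we can compute $\hat u$ with
\begin{equation}\label{eq:inner}
\big(\E\|\hat u-u(y)\|^2\big)^{1/2}\le\frac{\tau^2}6\|y-x^*\| .
\end{equation}
Apply the iteration of Lemma~\ref{lem:agd} to the envelope, starting from $x=w=0$ and using $\theta(y-\hat u)$ as the gradient. By \eqref{eq:agd1} and Minkowski's inequality, $(\E V)^{1/2}$ contracts by the factor $1-\tau/4$ at each step. Initially $V\le\theta\|x^*\|^2$. After
\begin{equation}\label{eq:outer}
O\Big(\sqrt{\theta/\lambda}\,\ln\frac\theta{\lambda\varepsilon}\Big)
\end{equation}
steps we have $\E\|x-x^*\|^2\le\varepsilon^2\|x^*\|^2/3$, which gives $\varepsilon$-accuracy. It remains to achieve \eqref{eq:inner}.

\emph{Part (a).} Take $\theta=\max\{\lambda,L/\sqrt n\}$. Apply Lemma~\ref{lem:agd} to $\Phi_y$, with $\ell=4L$, $\mu=\theta$, and $\tau_1=\sqrt{\theta/(4L)}$ in place of $\tau$. A round starts from $x=w=\tilde x$ and computes $\nabla F(\tilde x)$. At each of its query points $y'$, it estimates $\nabla F(y')$ by
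\[
\nabla F(\tilde x)+\mathcal A[\nabla f_i(y')-\nabla f_i(\tilde x)],
\]
using a fresh batch of size $B=\lceil5/\tau_1^3\rceil$. Let $V_0$ be the potential at the start of the round. The variance is at most $2L^2\|y'-\tilde x\|^2/B\le8L^2(V+V_0)/(B\theta)$. By \eqref{eq:agd2},
\[
\E V^+\le(1-0.9\,\tau_1)\,\E V+0.1\,\tau_1V_0 .
\]
After $\lceil3/\tau_1\rceil$ steps, $\E V\le V_0/4\le\frac12(\Phi_y(\tilde x)-\min\Phi_y)$. So each round halves the expected gap, and $O(\ln\kappa)$ rounds starting from $y$ give \eqref{eq:inner}.

A round uses $n+O(L^2/\theta^2)=O(n)$ component gradients and $O(\sqrt{L/\theta})$ batches. Multiplying by the number of rounds and by \eqref{eq:outer} proves (a).

\emph{Part (b).} Take $\theta=3\nu$ and $\psi_i=f_i+h$. In each outer step, draw a single batch of size $B=\lceil8(72\kappa)^2\rceil$ and form
\[
\widetilde\Phi:=\mathcal A[\psi_i]+\frac\theta2\|\cdot-y\|^2 .
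\]
Each $\psi_i$ is $\nu$-weakly convex. So $\widetilde\Phi$ is $\nu$-strongly convex and $7L$-smooth for every batch. Let $\tilde u$ be its minimizer, and write $u=u(y)$. We have $\nabla\widetilde\Phi(u)=\mathcal A[\nabla\psi_i(u)]-\nabla\psi(u)$. Since $\nabla\psi_i(x^*)=0$, we also have $\|\nabla\psi_i(u)\|\le2L\|y-x^*\|$. Therefore
\[
\E\|\tilde u-u\|^2\le\frac{\E\|\nabla\widetilde\Phi(u)\|^2}{\nu^2}\le\frac{8L^2}{B\nu^2}\|y-x^*\|^2\le\Big(\frac{\tau^2}{12}\Big)^2\|y-x^*\|^2 .
\]
Starting from $y$, run $O(\sqrt{L/\nu}\,\ln\kappa)$ exact accelerated steps on $\widetilde\Phi$ to obtain $\hat u$ with $\|\hat u-\tilde u\|\le\frac{\tau^2}{24}\|y-\tilde u\|$. Since $(\E\|y-\tilde u\|^2)^{1/2}\le2\|y-x^*\|$, this gives \eqref{eq:inner}. Each outer step uses one batch and $O(\kappa^2\sqrt{L/\nu}\,\ln\kappa)$ component gradients. Multiplying by \eqref{eq:outer} proves (b).

In both parts all loop lengths are fixed in advance, so the algorithms are oblivious.
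\end{proof}

Part (a) and Corollary~\ref{cor:entropy}(a) place the transition from deterministic to stochastic performance at entropy $T$, up to logarithmic factors. Part (b) identifies the feature of the objective that is responsible.

\begin{corollary}\label{cor:asym}
There are absolute constants $a_0,C\ge1$ such that the following holds. Let $a\ge a_0$, $10^5\lambda\le\nu\le L$, $\varepsilon\le\kappa^{-4a}$, and $n\ge\kappa^{5a}$. Fix a sufficiently large budget $Q_h$, and then a sufficiently large dimension. Let $\HH^*$ be the infimum of the entropies of oblivious algorithms that are $\varepsilon$-accurate on $\mathcal P_0(L,\nu,\lambda)$ with $Q\le\kappa^a\ln(1/\varepsilon)$. Then
\[
\frac1{8000\,a\ln\kappa}\ \le\ \frac{\HH^*}{\sqrt{\nu/\lambda}\,\ln(1/\varepsilon)\,\ln n}\ \le\ C .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b), whose query count is at most $\kappa^a\ln(1/\varepsilon)$ when $a_0$ is large enough. For the lower bound, note that $\mathcal P_0(\nu,\nu,\lambda)\subseteq\mathcal P_0(L,\nu,\lambda)$. Apply Corollary~\ref{cor:entropy}(b) with $\nu$ in place of $L$ and with $B=\kappa^a$. Its hypothesis holds because $\sqrt{\nu/\lambda}\,\ln(1/\varepsilon)\ge316\cdot4a\ln\kappa\ge1000\ln B$. Finally, $n/(2B^2)\ge\sqrt n$.
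\end{proof}

In \cite{LXX}, the loss in step size and rate caused by sampling is governed by the smoothness of the SG-term. For randomness, on the class $\mathcal P_0$, the roles are reversed. The smoothness of the sampled functions enters Corollary~\ref{cor:asym} only through $\ln\kappa$, while the negative curvature of the DG-term enters through $\sqrt{\nu/\lambda}$. In particular, if $h$ is convex, Theorem~\ref{thm:upper}(b) with $\nu=\lambda$ needs entropy only $O(\ln(1/\varepsilon)\ln n)$. Within this class, the nonconvexity of $h$ in Section~\ref{sec:lower} is therefore essential.

\section{Conclusions}\label{sec:concl}

How much randomness separates stochastic from deterministic methods for \eqref{eq:opt}? For smooth terms with a strongly convex sum, oblivious sampling, and unrestricted dimension, the answer is $\sqrt\kappa\ln(1/\varepsilon)$ up to logarithmic factors, in the parameter range of Corollary~\ref{cor:entropy}. With substantially less entropy, no method improves on accelerated gradient descent by more than logarithmic factors. With logarithmically more, the best known randomized complexity is attained up to logarithmic factors. For convex components with zero variance at the minimizer, the requirement comes from the negative curvature of the exactly computed term.

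Three questions remain open. The first is to remove the logarithmic gaps. The second is to find the trade-off in moderate dimension, since the tree in our construction already has at least $(n/4)^D$ nodes. The third is whether the lower bound extends to all methods that use a short seed but compute their indices from the observed gradients.

\end{document}
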